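\documentclass[12pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip,microtype}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{\bfseries A Short Proof of Federated Community Recovery\\ in Bipartite Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential BiFLICKER clusters a bipartite network whose adjacency matrix $B$ is spread over several servers. \citet{wang2026} proved a misclustering bound for this algorithm under the sparse bipartite stochastic block model, and exact recovery in a denser regime. We give a short proof of both conclusions. Up to a negligible remainder, the computed embedding equals the normalized Gram matrix of $B$ times a matrix of bounded norm. Replacing one factor $B$ by its mean gives a matrix that is constant on communities, and the error can be read off directly, both in Frobenius norm and row by row. The proof never uses the singular vectors of $B$ or of its mean, so it needs no eigenvector perturbation theory and no special treatment of close or repeated singular values. It also removes the logarithmic factor from the additional condition for exact recovery.
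\end{abstract}

\section{Introduction}
Spectral clustering is usually analyzed by comparing the singular vectors of an adjacency matrix with those of its mean. A comparison in Frobenius norm bounds the fraction of misclustered nodes \citep{lei2015,zhou2019}, and a row-wise comparison gives exact recovery \citep{lyzinski2014,abbe2020}. When the embedding comes from finitely many iterations, one also compares the iterates with the empirical singular vectors. This last comparison is delicate if the vectors are computed one at a time and the singular values may be arbitrarily close.

\subsection{Federated Recovery in Bipartite Networks}
\citet{wang2026} introduced Sequential BiFLICKER for bipartite networks whose rows are held by different servers. For each of $L$ target values, the algorithm runs a power iteration tuned to that target and projects out the vectors already found. It then applies $k$-means. The main result of that paper, its Theorem~3, establishes weak and strong consistency after $O(\log(n+m))$ iterations per vector, where $n$ and $m$ are the sizes of the two sides.

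The original proof (Sections S4--S6 there) makes all three comparisons. It derives incoherence and separation for the population singular vectors, and develops an $\ell_{2,\infty}$ perturbation bound from the Davis--Kahan theorem. Checking the hypotheses of this bound takes several noise estimates, one of which leaves out a row and uses two nested concentration arguments. The iteration is then handled by grouping the eigenvalues through a pigeonhole argument, constructing an ideal projection at each stage, and applying Davis--Kahan again.

We show that these steps can be bypassed. An eigenvector $\xi$ of a matrix $A$, with eigenvalue $\lambda$ bounded away from zero, satisfies $\xi=Ay$ for the bounded vector $y=\xi/\lambda$. Apart from orthonormality, this is the only property of eigenvectors that the clustering argument needs. It is preserved under bounded linear combinations, so it does not matter how the iteration mixes nearby eigendirections. We prove it directly for the iterates.

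Several ingredients come from earlier work. The analysis of the power method without an eigengap is classical \citep{oleary1979,kuczynski1992}; see also \citet{musco2015}. \citet{allenzhu2016} and \citet{jambulapati2024} give gap-free guarantees for the deflation of a fixed matrix, whereas here the iteration matrix changes with the target. Extracting row-wise information from the eigenvalue equation is central to \citet{lyzinski2014} and \citet{abbe2020}. Closest in spirit are \citet{mukherjee2022} and \citet{mao2023}, who avoid Davis--Kahan in the symmetric block model by replacing a spectral projector with a matrix polynomial. They need entrywise estimates for polynomials of logarithmic degree, while we expand a single factor.

\subsection{Contribution and Organization}
The proof has two parts.
\begin{itemize}
\item We show that the output $\Xi$ of the iteration on a matrix $A$ satisfies $\Xi=AY+R$, with $Y$ bounded and $R$ negligible (Proposition~\ref{prop:factor}). No eigengap is assumed.
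\item For $A$ proportional to $BB^\top$, we replace the leftmost $B$ in $AY$ by its mean. The resulting matrix supplies the cluster centers, and one identity gives both the misclustering bound and exact recovery (Theorem~\ref{thm:main}).
\end{itemize}
We use the Courant--Fischer, Ky Fan and Weyl inequalities \citep{bhatia1997}, the scalar Bernstein inequality, and the standard spectral norm bound for a centered random graph, which the original proof also takes from the literature. No result of \citet{wang2026} is used in the proof.

Section~\ref{sec:iteration} proves the factorization. Section~\ref{sec:model} describes the model and the algorithm, and Section~\ref{sec:theory} states and proves the recovery theorem. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $X_{i\cdot}$ is the $i$th row of $X$, and $\|X\|_{2,\infty}=\max_i\|X_{i\cdot}\|$.

\section{Sequential Learning of Eigenvectors}\label{sec:iteration}

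\subsection{The Projected Iteration}
Let $A\in\reals^{n\times n}$ be symmetric, with eigenvalues $\lambda_1\ge\cdots\ge\lambda_n$, and let $L\le n$. Take targets $\tau_j$, step sizes $\gamma_j>0$, and independent vectors $g_j\sim\mathcal N(0,I_n)$. For $j=1,\ldots,L$, set
\begin{equation}\label{eq:iteration}
M_j=I-\gamma_j(A-\tau_jI)^2,\qquad
P_j=I-\sum_{i<j}\xi_i\xi_i^\top,\qquad
\xi_j=\frac{(P_jM_j)^{T}g_j}{\|(P_jM_j)^{T}g_j\|}.
\end{equation}
Thus $\xi_j$ is the result of $T$ updates $v\gets P_jM_jv/\|P_jM_jv\|$ from a Gaussian start, and $\Xi=[\xi_1,\ldots,\xi_L]$ has orthonormal columns.

The first lemma says that accurate earlier stages leave a good vector for the next one.

\begin{lemma}\label{lem:next}
Let $j\le n$, and let $\xi_1,\ldots,\xi_{j-1}$ be orthonormal vectors with $\|(A-\lambda_iI)\xi_i\|\le\delta$ for $i<j$. Then some unit vector $x$ orthogonal to all of them satisfies $\|(A-\lambda_jI)x\|\le2(j-1)\delta$.
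\end{lemma}

\begin{proof}
Let $x$ maximize $x^\top Ax$ over unit vectors orthogonal to $\xi_1,\ldots,\xi_{j-1}$, and let $\nu$ be the maximum. Courant--Fischer gives $\nu\ge\lambda_j$. Ky Fan's inequality gives $\nu+\sum_{i<j}\xi_i^\top A\xi_i\le\sum_{i\le j}\lambda_i$, so $\nu\le\lambda_j+(j-1)\delta$. By the first-order condition for a maximum, $Ax-\nu x=\sum_{i<j}(\xi_i^\top Ax)\xi_i$. Each coefficient satisfies $|\xi_i^\top Ax|=|x^\top(A-\lambda_iI)\xi_i|\le\delta$, and the triangle inequality finishes the proof.
\end{proof}

\subsection{A Factorization of the Output}

\begin{proposition}[Factorization]\label{prop:factor}
Fix $L\ge1$, $c\in(0,1]$ and $\gamma_0>0$. Suppose that $0\preceq A\preceq2I$ and that, for $1\le j\le L$,
\[
\tau_j\ge c,\qquad
|\tau_j-\lambda_j|\le c(8L)^{-L},\qquad
\gamma_j\ge\gamma_0,\qquad
\gamma_j\max\{\tau_j^2,(\lambda_1-\tau_j)^2\}\le1.
\]
Let $N\ge n$, and let $N$ and $T/\log N$ be sufficiently large in terms of $L,c,\gamma_0$. Then, with probability at least $1-3L/N$, the iteration \eqref{eq:iteration} is well defined and
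\[
\Xi=AY+R,\qquad \|Y\|_F\le C,\qquad \|R\|_F\le C/N,
\]
for some $Y,R\in\reals^{n\times L}$. The constant $C$ depends only on $L$ and $c$.
\end{proposition}

\begin{proof}
Put $\delta_j=c(8L)^{j-L}$ for $0\le j\le L$. We prove by induction on $j\ge1$, losing probability at most $3/N$ at each stage, that
\begin{align}
&\|(A-\tau_jI)\xi_j\|\le\delta_j,\label{eq:residual}\\
&\xi_j=Ay_j+r_j\quad\text{with }\|y_j\|=O(1),\ \|r_j\|=O(1/N).\label{eq:column}
\end{align}
The implied constants depend only on $L$ and $c$. Condition on the earlier stages, and drop the index $j$ from $M,P,g,\tau,\gamma$. Set $H=PMP$ and $\beta=\gamma\delta_j^2/4$. The step-size condition and $\delta_j\le\tau$ give
\[
0\preceq M\preceq I,\qquad 0\preceq H\preceq I,\qquad 4\beta\le\gamma\tau^2\le1.
\]

{\bf Step 1: The power method.}
For $i<j$ we have $\|(A-\lambda_iI)\xi_i\|\le2\delta_{j-1}$. Lemma~\ref{lem:next} gives a unit vector $x=Px$ with $\|(A-\tau I)x\|\le4L\delta_{j-1}=\delta_j/2$, so $x^\top Hx\ge1-\beta$. Hence a top unit eigenvector $h$ of $H$ has eigenvalue at least $1-\beta\ge3/4$. In particular, $Ph=h$ and $\|Mh\|\ge3/4$.

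The vector $\xi_j$ is the normalization of $H^{T-1}u$, where $u=PMg$. Here $h^\top u\sim\mathcal N(0,\|Mh\|^2)$ and $\mathbb E\|u\|^2\le N$. So, with probability at least $1-3/N$, we have $|h^\top u|\ge1/N$ and $\|u\|\le N$, and then $H^{T-1}u\ne0$. Let $\mathcal S$ be the span of the eigenvectors of $H$ with eigenvalue at least $1-2\beta$. It lies in the range of $P$. Write $\xi_j=v+r$ with $v\in\mathcal S$ and $r\perp\mathcal S$. For $T/\log N$ large,
\[
\|r\|\le\frac{(1-2\beta)^{T-1}\|u\|}{(1-\beta)^{T-1}|h^\top u|}\le N^2(1-\beta)^{T-1}\le\frac1N.
\]
This proves \eqref{eq:residual}, because for large $N$
\[
\gamma\|(A-\tau I)\xi_j\|^2=\xi_j^\top(I-H)\xi_j\le2\beta+\|r\|^2\le4\beta=\gamma\delta_j^2.
\]

{\bf Step 2: Factoring out $A$.}
As a polynomial in $A$, the matrix $M$ has constant term $a=1-\gamma\tau^2$, and $M-aI=\gamma A(2\tau I-A)$. On $\mathcal S$, the eigenvalues of $H-aI$ are at least $\gamma\tau^2-2\beta\ge\gamma\tau^2/2$. Thus $v=(H-aI)w$ for some $w\in\mathcal S$ with $\|w\|\le2/(\gamma\tau^2)$. Since $Pw=w$,
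\[
v=P(M-aI)w=PAy,\qquad\text{where }y=\gamma(2\tau I-A)w .
\]
As $c\le\tau\le3$, we have $\|y\|\le12/c^2$. Expanding $P$ gives
\[
\xi_j=Ay+r-\sum_{i<j}(\xi_i^\top Ay)\,\xi_i .
\]
The coefficients in the sum are bounded, so \eqref{eq:column} for $i<j$ implies \eqref{eq:column} for $j$.
\end{proof}

\section{Federated Community Detection}\label{sec:model}
Fix labels $z_1:[n]\to[L_1]$ and $z_2:[m]\to[L_2]$, with membership matrices $Z_1\in\{0,1\}^{n\times L_1}$ and $Z_2\in\{0,1\}^{m\times L_2}$. In the bipartite stochastic block model with connection matrix $G$, the matrix $B\in\{0,1\}^{n\times m}$ has independent entries and mean $Q=Z_1GZ_2^\top$. Put $L=\min\{L_1,L_2\}$, so that $Q$ has rank at most $L$. Server $k$ holds a block $B_k$ consisting of $n_k$ rows of $B$.

Given step sizes $\eta_j$ and an iteration count $T$, Sequential BiFLICKER proceeds as follows.
\begin{enumerate}
\item A reference server $k$ supplies the targets $\widetilde\sigma_j=\sqrt{n/n_k}\,\sigma_j(B_k)$, $1\le j\le L$, where $\sigma_j$ denotes the $j$th largest singular value.
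\item The iteration \eqref{eq:iteration} is run on $BB^\top$ and on $B^\top B$, with targets $\widetilde\sigma_j^2$, step sizes $\eta_j$ and fresh Gaussian starts. The outputs are $\Xi\in\reals^{n\times L}$ and $\Psi\in\reals^{m\times L}$.
\item The labels $\widehat z_1$ and $\widehat z_2$ come from $k$-means on the rows of $\Xi$ and $\Psi$, with $L_1$ and $L_2$ centers respectively.
\end{enumerate}
The servers compute the matrix--vector products of the second step exactly, so the division of the rows affects the output only through the targets. As in the original analysis, $k$-means refers to a global minimizer of the within-cluster sum of squares.

\section{Theoretical Guarantee}\label{sec:theory}

\subsection{Consistency of Sequential BiFLICKER}
The model conditions are those of \citet[Assumption~1]{wang2026}. Limits are taken as $n\to\infty$.

\begin{assumption}\label{aspt}
There are a fixed $\rho\in(0,1)$ and a density $\theta_0=\theta_0(n,m)\in(0,1]$ such that:
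\begin{enumerate}
\item[(i)] every left community has at least $\rho n$ nodes, and every right community at least $\rho m$;
\item[(ii)] the entries of $G$ lie in $[0,\theta_0]$, and $\sigma_L(G)\ge\rho\theta_0$;
\item[(iii)] any two rows of $G$ differ by at least $\rho\theta_0$ in some entry, and so do any two columns.
\end{enumerate}
\end{assumption}

Note that (i) forces $L_1,L_2\le1/\rho$. The original theorem also assumes that the reference block is calibrated, meaning that for some constant $C'$
\begin{equation}\label{eq:calibration}
|\widetilde\sigma_j^2-\sigma_j(B)^2|\le C'\Bigl\{\theta_0^2m\sqrt n\log n+\theta_0^{3/2}\sqrt{nm(n+m)}\Bigr\},\qquad1\le j\le L.
\end{equation}

\begin{theorem}[Community recovery]\label{thm:main}
Let Assumption~\ref{aspt} hold, and let $m\le n^\alpha$ for a fixed $\alpha>1$. There are constants $C_0=C_0(\rho,\alpha)$, $C_1=C_1(\rho)$ and $C=C(\rho)$ with the following property. Suppose that $\min\{n,m\}\theta_0\ge C_0\log n$, that \eqref{eq:calibration} holds with probability tending to one, that
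\begin{equation}\label{eq:step}
\eta_j\asymp(nm\theta_0^2)^{-2},\qquad
\eta_j\max\{\widetilde\sigma_j^4,(\sigma_1(B)^2-\widetilde\sigma_j^2)^2\}\le1,\qquad1\le j\le L,
\end{equation}
and that $T\ge C_T\log(n+m)$ for a sufficiently large constant $C_T$. Then, with probability tending to one, there are permutations $\pi_1$ of $[L_1]$ and $\pi_2$ of $[L_2]$ such that
\begin{equation}\label{eq:rate}
\max\left\{\frac{|\{i:\widehat z_1(i)\ne\pi_1(z_1(i))\}|}{n},\
\frac{|\{j:\widehat z_2(j)\ne\pi_2(z_2(j))\}|}{m}\right\}\le C\,\frac{n+m}{nm\theta_0}.
\end{equation}
If moreover $\min\{n,m\}\theta_0^2\ge C_1$, the same holds with the right-hand side replaced by zero.
\end{theorem}

Theorem~\ref{thm:main} contains Theorem~3 of \citet{wang2026}, including the cases of repeated singular values and $L_1\ne L_2$. That theorem asks for $1-c_1$ with a fixed $c_1>0$ in place of $1$ in \eqref{eq:step}, and for $\min\{n,m\}\theta_0^2\ge C_1\log n$ in the last sentence. We do not claim that our density condition for exact recovery is optimal. For centralized methods based on exact eigenvectors, finer entrywise analyses reach sparser networks \citep{abbe2020,braun2023,qing2026}.

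\subsection{Noise Bounds}
From now on, $C$ denotes constants that depend only on $\rho$, and
\[
E=B-Q,\qquad N=n+m,\qquad s=nm\theta_0^2,\qquad
\eps^2=\frac{n+m}{nm\theta_0}=\frac1{n\theta_0}+\frac1{m\theta_0}.
\]
We use the following bound of \citet[Theorem~5.2]{lei2015}. If $W$ is the adjacency matrix of a graph on $N$ nodes with independent edges, each of probability at most $d/N$, and if $d\ge\log N$, then $\|W-\mathbb EW\|$ is at most an absolute constant times $\sqrt d$, with probability at least $1-1/N$. The only other random quantities we need to control are the sums of each row of $E$ over the communities, which also appear in \citet[Lemma~S3]{wang2026}.

\begin{lemma}\label{lem:noise}
Let Assumption~\ref{aspt} hold and fix $\zeta\in(0,1)$. If $\min\{n,m\}\theta_0/\log N$ is sufficiently large in terms of $\rho$ and $\zeta$, then with probability $1-O(1/N)$,
\[
\|E\|\le C\eps\sqrt s,\qquad
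\|EB^\top\|_{2,\infty}\le\frac{s}{\sqrt n}\Bigl(\zeta+\frac{C\eps}{\sqrt{\theta_0}}\Bigr).
\]
\end{lemma}

\begin{proof}
The quoted bound, applied to the bipartite graph with $d=N\theta_0=\eps^2s$, gives the first claim. For the second, let $S=EZ_2$. Each entry of $S$ is a sum of independent centered variables bounded by $1$, with total variance at most $m\theta_0$. Bernstein's inequality gives $\Pr(|S_{ib}|>tm\theta_0)\le2\exp(-t^2m\theta_0/3)$ for $0<t\le1$. Taking $t=\zeta/L_2$ and a union bound, we have with probability $1-O(1/N)$ that
\[
\sum_b|S_{ib}|\le\zeta m\theta_0\qquad\text{for all }i\in[n].
\]
On this event, every entry of $EQ^\top=SG^\top Z_1^\top$ has absolute value at most $\zeta m\theta_0^2=\zeta s/n$. Also,
\[
\|E_{i\cdot}\|^2\le\sum_j(B_{ij}+Q_{ij})=\sum_bS_{ib}+2\sum_jQ_{ij}\le3m\theta_0=\frac{3s}{n\theta_0}.
\]
Now use $\|E_{i\cdot}B^\top\|\le\|E_{i\cdot}Q^\top\|+\|E_{i\cdot}\|\,\|E\|$.
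\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Let $\zeta=\zeta(\rho)$ be a small constant, chosen in Step~3. Since $\log N\le(\alpha+1)\log n$, Lemma~\ref{lem:noise} applies when $C_0$ is large. Condition on data for which its conclusions and \eqref{eq:calibration} hold. We have $n^{-1/2}\le\eps\to0$, and we take $n$ large.

{\bf Step 1: An embedding that is constant on communities.}
Since $Z_1^\top Z_1\succeq\rho nI$ and $Z_2^\top Z_2\succeq\rho mI$,
\[
\sigma_L(Q)\ge\rho\sqrt{nm}\,\sigma_L(G)\ge\rho^2\sqrt s,\qquad\text{while}\qquad\|Q\|\le\|Q\|_F\le\sqrt s.
\]
Set $A=BB^\top/s$, $\tau_j=\widetilde\sigma_j^2/s$ and $\gamma_j=s^2\eta_j$. This rescaling does not change the iteration. Weyl's inequality $|\sigma_j(B)-\sigma_j(Q)|\le\|E\|$ puts $\lambda_1,\ldots,\lambda_L$ in $[\rho^4-o(1),1+o(1)]$, and \eqref{eq:calibration} reads $|\tau_j-\lambda_j|\le C'(n^{-1/2}\log n+\eps)=o(1)$. Together with \eqref{eq:step}, this verifies the hypotheses of Proposition~\ref{prop:factor} with $c=\rho^4/2$. Hence, with probability $1-O(1/N)$,
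\begin{equation}\label{eq:identity}
\Xi=X+\frac{EB^\top Y}{s}+R,\qquad\text{where }X=\frac{QB^\top Y}{s},
\end{equation}
$\|Y\|_F\le C$ and $\|R\|_F\le C/N\le C\eps/\sqrt n$. Since $\|B\|\le\sqrt{2s}$, Lemma~\ref{lem:noise} and \eqref{eq:identity} give
\begin{equation}\label{eq:errors}
\|\Xi-X\|_F\le C\eps,\qquad
\|\Xi-X\|_{2,\infty}\le\frac{C}{\sqrt n}\Bigl(\zeta+\frac{\eps}{\sqrt{\theta_0}}\Bigr).
\end{equation}
The rows of $X$, like those of $Q$, are constant on each left community.

{\bf Step 2: Separation.}
The columns of $\Xi$ are orthonormal, so \eqref{eq:errors} gives $\|Xb\|\ge\|b\|/2$ for all $b\in\reals^L$. The $L$ columns of $X$ are therefore independent. They lie in the column space of $Q$, which has dimension at most $L$, so they span it. Let $z_1(i)\ne z_1(i')$. By Assumption~\ref{aspt}(iii), some column $q$ of $Q$ has $|q_i-q_{i'}|\ge\rho\theta_0$. Write $q=Xb$, so that $\|b\|\le2\|q\|\le2\theta_0\sqrt n$. Then
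\[
\|X_{i\cdot}-X_{i'\cdot}\|\ge\frac{|q_i-q_{i'}|}{\|b\|}\ge\frac{\rho}{2\sqrt n}=:\Delta.
\]

{\bf Step 3: Clustering.}
Since $\Delta\sqrt{\rho n}$ is a constant and $\|\Xi-X\|_F\to0$, Lemma~\ref{lem:kmeans} below applies. After a permutation of the labels, every misclustered node $i$ has $\|\Xi_{i\cdot}-X_{i\cdot}\|>\Delta/4$. There are at most $16\|\Xi-X\|_F^2/\Delta^2\le Cn\eps^2$ such nodes, which proves \eqref{eq:rate} for $\widehat z_1$.

If $\min\{n,m\}\theta_0^2\ge C_1$, then $\eps^2/\theta_0\le2/C_1$. Choose $\zeta$ small and $C_1$ large, both in terms of $\rho$, so that the second bound in \eqref{eq:errors} is at most $\rho/(8\sqrt n)=\Delta/4$. Then no left node is misclustered.

The hypotheses of Lemma~\ref{lem:noise} are invariant under transposition, and $B^\top B$ has the same $L$ leading eigenvalues as $BB^\top$. The same three steps applied to $B^\top$ therefore give both conclusions for $\widehat z_2$.\hfill$\square$

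\subsection{From Embeddings to Labels}
The last lemma is the standard $k$-means argument; see \citet[Lemma~5.3]{lei2015}, \citet{lyzinski2014} and \citet[Lemma~S4]{wang2026}.

\begin{lemma}\label{lem:kmeans}
Let $z:[n]\to[K]$ take each value at least $\rho n$ times. Let $X$ have rows $X_{i\cdot}=x_{z(i)}$, where $\|x_a-x_b\|\ge\Delta$ for $a\ne b$, and suppose that $\|\Xi-X\|_F<\Delta\sqrt{\rho n}/8$. Let the labels $\widehat z$ and centers $\widehat x_1,\ldots,\widehat x_K$ minimize $\sum_i\|\Xi_{i\cdot}-\widehat x_{\widehat z(i)}\|^2$. Then there is a permutation $\pi$ such that $\widehat z(i)=\pi(z(i))$ whenever $\|\Xi_{i\cdot}-X_{i\cdot}\|\le\Delta/4$.
\end{lemma}

\begin{proof}
Let $\widehat X$ have rows $\widehat x_{\widehat z(i)}$. Optimality gives $\|\Xi-\widehat X\|_F\le\|\Xi-X\|_F$, so $\|\widehat X-X\|_F<\Delta\sqrt{\rho n}/4$. Each $x_a$ occupies at least $\rho n$ rows of $X$, so some center $\widehat x_{\pi(a)}$ lies at distance less than $\Delta/4$ from it. By separation, $\pi$ is injective, and hence a permutation. If $\|\Xi_{i\cdot}-X_{i\cdot}\|\le\Delta/4$, then $\Xi_{i\cdot}$ is at distance less than $\Delta/2$ from $\widehat x_{\pi(z(i))}$ and more than $\Delta/2$ from every other center. A minimizer assigns each row to a nearest center, so $\widehat z(i)=\pi(z(i))$.
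\end{proof}

\end{document}
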